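\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}

\title{The Optimal Width for Learning Neural Tangent Kernel Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

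\begin{abstract}
Daniely~\cite{daniely} showed that SGD on a depth two network with $\tilde O(p/\epsilon^2)$ hidden neurons competes, up to excess loss $\epsilon$, with the ball of radius $M$ in the neural tangent kernel space. Here $p=M^2R^2/d$, and $R$ measures how far the input distribution on $\sphere^{d-1}$ is from isotropic. The optimal dependence on $\epsilon$ and $R$ was left open.

We determine the optimal width, up to logarithmic factors, for a general family of convex Lipschitz classification losses. It is $\min(p,p^2)/\epsilon^2$ for the hinge loss and $p/\epsilon$ for the logistic loss. The lower bounds hold for ReLU networks with arbitrary weights, however they are trained, and the same SGD algorithm attains them. We also show that the distribution free guarantee of \cite{daniely} fails under the standard Xavier initialization. For the absolute loss, SGD then needs $\tilde\Omega(M^2/\epsilon^4)$ examples at every width, instead of $O(M^2/\epsilon^2)$.
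\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

How many neurons does a network need in order to do as well as its own infinite width kernel? Let $\ch^M$ be the ball of radius $M$ in the neural tangent kernel space~\cite{jacot} of a depth two network on $\sphere^{d-1}$. Call a distribution \emph{$R$-bounded} if $\E\inner{\bu,\x}^2\le R^2/d$ for all unit vectors $\bu$, and put
\[
p=\frac{M^2R^2}{d}.
\]
Daniely~\cite{daniely} proved that on $R$-bounded distributions, SGD with $\tilde O(p/\epsilon^2)$ hidden neurons and $O(M^2/\epsilon^2)$ steps comes within $\epsilon$ of the best loss in $\ch^M$. He noted that for constant $R$ this size is near optimal, except possibly for its dependence on $\epsilon$. We find the optimal dependence on all the parameters.

\paragraph*{Network size}
For a convex loss $\phi(y\hat y)$ define
\begin{equation}\label{eq:Lambda}
\Lambda(p,q)=\sup_{t,v\in\reals}\ \frac{\phi(t+v)+\phi(t-v)-2\phi(t)}{1+(t^2+qv^2)/p}.
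\end{equation}
We show that SGD on $2q$ neurons reaches excess loss $O(\Lambda(p,q))$. Conversely, under mild conditions on $\phi$ and on the parameters, there is an $R$-bounded distribution on which \emph{every} ReLU network with $2q$ neurons has excess loss $\tilde\Omega(\Lambda(p,q))$. This gives the following widths.
\begin{center}
\begin{tabular}{l|c|c}
Loss & Bound of \cite{daniely} & Optimal width\\\hline
hinge, $p\ge1$ & $p/\epsilon^2$ & $\tilde\Theta(p/\epsilon^2)$\\
hinge, $p\le1$ & $p/\epsilon^2$ & $\tilde\Theta(p^2/\epsilon^2)$\\
power hinge of order $\rho\in(1,2)$, $p\ge 1$ & $p/\epsilon^2$ & $\tilde\Theta(p/\epsilon^{2/\rho})$\\
logistic & $p/\epsilon^2$ & $\tilde\Theta(p/\epsilon)$
\end{tabular}
\end{center}
The algorithm of \cite{daniely} hardly moves its hidden weights. Still, for each of these losses, no choice of the weights saves more than logarithmic factors in the worst case.

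The earlier lower bounds that we know of address different questions. Those of \cite{gmmm,kms} are for linear or linearized models and the squared loss, and those of \cite{siegel} are for $L^2$ approximation in fixed dimension. The bounds of \cite{ji,munteanu} concern data that are separable with a margin. For sparse linear predictors, the gap between $1/\epsilon^2$ features for Lipschitz losses and $1/\epsilon$ for smooth losses appears in \cite{ssz}. Loss dependent lower bounds on the number of kernel evaluations appear in \cite{cms}.

\paragraph*{Bounded distributions}
Our bounds cover every $R\in[1,\sqrt d]$. In particular, the factor $R^2$ in \cite{daniely} is necessary for depth two networks. For the hinge loss, the dependence on $R$ changes at $R^2=d/M^2$: the width grows as $R^4$ below this point and as $R^2$ above it. The reason is that when $p<1$, a function in $\ch^M$ can reach the corner of the hinge on only an $O(p)$ fraction of the inputs.

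\paragraph*{Other predictors}
When all distributions are allowed, the lower bound does not depend on the architecture. Any class of predictors that is always within $\epsilon$ of $\ch^M$ in hinge loss has pseudo-dimension $\tilde\Omega(M^2/\epsilon^2)$.

\paragraph*{Xavier initialization}
The algorithm of \cite{daniely} pairs its neurons so that the initial function is zero. The first open question in \cite{daniely} is whether the results extend to the standard Xavier initialization~\cite{glorot}. We show that the kernel space theorem does not extend in general. For the absolute loss and $R=\sqrt d$, SGD needs $\tilde\Omega(M^2/\epsilon^4)$ examples, whatever its width and step sizes. Harm from a random initial function was shown in \cite{zhang,chen} for the squared loss in the kernel regime. Our bound does not assume that training stays in that regime.

\paragraph*{Technical Contribution}
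The upper bound is a short refinement of the analysis in \cite{daniely}. Our main contribution is the lower bound. The natural attempt is to label $n=M^2/\epsilon^2$ points at random. The best function in $\ch^M$ then gains about $\epsilon$ in hinge loss over the zero predictor. However, so does a predictor that memorizes only $\epsilon n$ of the points.

We use instead a random polynomial $Z$ of unit variance, and a target $t_0-3\tau Z$ that fluctuates slightly around a point $t_0$ where the loss bends. Most examples favor the prediction $t_0$. A few examples, located where $Z\in[1,2]$, favor a lower prediction. We weight the two kinds so that the first outweighs the second under every Gaussian law for $Z$ of variance at least $3/4$, \emph{whatever its mean}. We then show that the first kind outweighs the second on every region that a small network can single out, including regions of very small mass. A small network therefore gains too little by lowering its prediction.

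This last step uses ideas from the communication complexity of gap-Hamming distance. Chakrabarti and Regev~\cite{cr}, building on Raz~\cite{raz}, extract nearly orthogonal vectors from a large set and compare the resulting projections with translated Gaussians (see also \cite{sherstov}). We apply these ideas to polynomial features.

\section{Preliminaries}

\subsection{Notation}
Vectors are in bold face, $\be_1,\dots,\be_d$ is the standard basis, and $t_+=\max(t,0)$. Norms of vectors, matrices and tensors are Euclidean. The letters $c,K$ denote positive constants that may change between occurrences. They depend only on the loss, the activation, and the exponent $k$ of Theorem~\ref{thm:general}. Numbered constants, such as $c_0$, stay fixed. We assume $1\le R\le\sqrt d$ and write $D=d/R^2$, so that $p=M^2/D$.

\subsection{Supervised learning}
For a loss $\ell$ and a distribution $\cd$ on labeled examples, let $\cl_\cd(h)=\E\,\ell(h(\x),y)$ and $\cl_\cd(\cf)=\inf_{h\in\cf}\cl_\cd(h)$. We call $\cd$ $R$-bounded if its marginal is. The \emph{pseudo-dimension} of $\cf$ is the VC dimension of the sets $\{(\x,t):h(\x)<t\}$, $h\in\cf$.

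Except in Theorem~\ref{thm:xavier}, the labels are $\pm1$ and $\ell(\hat y,y)=\phi(y\hat y)$. We call $\phi:\reals\to[0,\infty)$ \emph{regular} if
\begin{itemize}
\item it is convex, non-increasing and $1$-Lipschitz, and its right derivative at $0$ is negative;
\item for some $a,\beta$, it has a $\beta$-Lipschitz derivative on $(-\infty,0)$ and on $(a,\infty)$.
\end{itemize}
No smoothness is required on $[0,a]$. Examples are the hinge loss $(1-t)_+$, the logistic loss $\log(1+e^{-t})$, and the \emph{power hinge} of order $\rho\in(1,2)$, which is $(1-t)_+^\rho/\rho$ for $t\ge0$ and $1/\rho-t$ for $t<0$.

By enlarging $a$, we assume that $a\ge2$ and that $\phi$ is not affine on $[0,a]$. We also fix $\alpha\in(0,1]$ such that the slopes of $\phi$ on $(-\infty,\alpha]$ are at most $-\alpha$. Put $\Delta(t,v)=\phi(t+v)+\phi(t-v)-2\phi(t)$. By \eqref{eq:Lambda}, $\Lambda$ is non-decreasing in $p$ and non-increasing in $q$, and
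\begin{equation}\label{eq:scaling}
\Lambda(p/b,q)\ge\Lambda(p,q)/b,\qquad \Lambda(p,bq)\ge\Lambda(p,q)/b\qquad(b\ge1).
\end{equation}

If the label is $+1$ with probability $\lambda$, the expected loss of the prediction $t$ is
\[
\phi_\lambda(t)=\lambda\phi(t)+(1-\lambda)\phi(-t).
\]
Every $t$ minimizes $\phi_\lambda$ for some $\lambda$. Indeed, subgradients $g_\pm$ of $\phi$ at $\pm t$ are non-positive, so $\lambda g_+=(1-\lambda)g_-$ has a solution in $[0,1]$. We call such a label distribution \emph{neutral for $t$}.

\subsection{Neural network learning}
Following \cite{daniely}, an activation $\sigma$ is \emph{decent} if it is continuous and has bounded first and second derivatives outside a finite set. Let $C_\sigma=\|\sigma'\|_\infty$ and
\[
\cn_q=\Big\{\x\mapsto\sum_{i=1}^{2q}u_i\,\sigma(\inner{\w_i,\x}+\beta_i)\ :\ u_i,\beta_i\in\reals,\ \w_i\in\reals^d\Big\}.
\]
Allowing biases only strengthens the lower bounds. The training algorithms do not use them.

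By \emph{paired SGD} we mean Algorithm~1 of \cite{daniely}. It draws standard Gaussian vectors $\w_1,\dots,\w_q$ and sets $\w_{q+i}=\w_i$ and $u_i=-u_{q+i}=B$. It then runs $T$ steps of mini-batch SGD on both layers with a fixed learning rate, and returns a uniformly random iterate.

\subsection{The neural tangent kernel}
The tangent kernel of the hidden layer is
\[
\mathrm{tk}(\x,\x')=\inner{\x,\x'}\,\E_{\w\sim N(0,I)}\,\sigma'(\inner{\w,\x})\sigma'(\inner{\w,\x'})=\sum_{r\ge1}b_r\inner{\x,\x'}^r,
\]
where $b_r$ is the square of the $(r-1)$th Hermite coefficient of $\sigma'$. Let $\ch$ be its kernel space and $\ch^M$ the ball of radius $M$. We use the following standard facts (see \cite{daniely,dfs}).
\begin{enumerate}
\item Every $f\in\ch$ can be written as $f(\x)=\E_\w\,\sigma'(\inner{\w,\x})\langle\check f(\w),\x\rangle$ with $\E\|\check f(\w)\|^2=\|f\|_\ch^2$.
\item We have $b_r\le C_\sigma^2$. If $\sigma$ is decent and not affine, then $\sigma'$ is not a polynomial, so infinitely many $b_r$ are positive. Let $r_0$ be the least such $r$. For the ReLU, $r_0=1$ and $b_r\ge cr^{-3/2}$ for all even $r\ge 2$.
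\item For a tensor $U$ of order $r$, the function $\inner{U,\x^{\otimes r}}$ has squared norm at most $\|U\|^2/b_r$. Taking $U$ symmetric gives
\begin{equation}\label{eq:norms}
\Big\|\sum_{i\in I}x_i^r\Big\|_\ch^2\le\frac{|I|}{b_r},\qquad
\Big\|\sum_{|S|=r}c_S\prod_{i\in S}x_i\Big\|_\ch^2\le\frac{\sum_Sc_S^2}{r!\,b_r}.
\end{equation}
\end{enumerate}

\section{Results}

\subsection{The optimal width}

Fix a regular loss $\phi$. We start with the guarantee for SGD.

\begin{theorem}\label{thm:upper}
Let $\sigma$ be decent. Given $d,q,T$ and $M$, there are $B$ and a learning rate such that for every $R$-bounded $\cd$ and every batch size, paired SGD returns $h$ with
\[
\E\cl_\cd(h)\le\cl_\cd(\ch^M)+K\Lambda(p,q)+\frac{KM}{\sqrt T}.
\]
\end{theorem}

Since $\Delta(t,v)\le|v|$, we always have $\Lambda(p,q)\le\sqrt{p/q}$, which recovers the bound of \cite{daniely}. Our main result is that no network does substantially better than Theorem~\ref{thm:upper}.

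\begin{theorem}\label{thm:relu}
Let $\sigma$ be the ReLU and let $L=\log(qd)$. Assume that $d\ge K$, $q\ge p$ and $\min(M^2,d)\ge L^6$. Then there is a finitely supported $R$-bounded distribution $\cd$ with
\[
\cl_\cd(\cn_q)\ge\cl_\cd(\ch^M)+\frac{\Lambda(p,q)}{L^{19}}.
\]
The same holds with $\cn_q$ replaced by any class of pseudo-dimension at most $q$.
\end{theorem}

We have not optimized the power of $L$. When the parameters are polynomially related, a single logarithm is lost in the width, and the bound holds for every non-affine decent activation.

\begin{theorem}\label{thm:general}
Fix $k\ge1$ and a decent, non-affine $\sigma$. Assume that $d\ge K$, that $M^2$, $d/R^2$ and $q$ are at least $d^{1/k}$, and that $p\le q\le d^k$. Then there is a finitely supported $R$-bounded distribution $\cd$ such that
\[
\cl_\cd(h)\ge\cl_\cd(\ch^M)+c\,\Lambda(p,q\log d)
\]
for every $h\in\cn_q$ whose parameters are at most $d^k$ in absolute value. For the ReLU, no bound on the parameters is needed.
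\end{theorem}

Let $q^*$ be the least $q$ such that $\cl_\cd(\cn_q)\le\cl_\cd(\ch^M)+\epsilon$ for all $R$-bounded $\cd$.

\begin{corollary}\label{cor:table}
Let $\sigma$ be the ReLU. Assume that $M^2$, $d$ and $\min(1,p)/\epsilon$ exceed a large enough fixed power of $\log(3+Md/\epsilon)$. Then $q^*$ is as in the table of the introduction, and paired SGD attains these widths with $T=O(M^2/\epsilon^2)$.
\end{corollary}

A ReLU architecture with $n$ parameters and constant depth has pseudo-dimension $O(n\log n)$~\cite{bhlm}. So Theorem~\ref{thm:relu}, with $R=\sqrt d$, shows that it needs $n=\tilde\Omega(M^2/\epsilon^2)$ to compete with $\ch^M$ in hinge loss on all distributions.

\subsection{Xavier initialization}

By \emph{Xavier SGD} we mean the following algorithm. It takes a network with $n$ hidden neurons and independent initial weights $\w_i\sim N(0,I)$ and $u_i\sim N(0,1/n)$. It runs mini-batch SGD on fresh examples, with an arbitrary fixed step size schedule for each layer. It returns an iterate whose index is chosen independently of the run, for instance the last one. Since the layers have separate step sizes, this also covers the convention $\|\x\|=\sqrt d$, $\w_i\sim N(0,I/d)$.

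\begin{theorem}\label{thm:xavier}
Consider the ReLU activation and the loss $|\hat y-y|$, with real labels. Let $M\ge1$, $\epsilon\le c$ and $d=\lceil(10M^2/\epsilon^4)^2\rceil$. Suppose that Xavier SGD, with some width and step sizes, satisfies $\E\cl_\cd(h)\le\cl_\cd(\ch^M)+\epsilon$ for every finitely supported $\cd$. Then it uses $\tilde\Omega(M^2/\epsilon^4)$ examples.
\end{theorem}

In the same setting, paired SGD needs only $O(M^2/\epsilon^2)$ examples~\cite{daniely}.

\subsection{Open Questions}

Theorem~\ref{thm:xavier} concerns the absolute loss and $R=\sqrt d$. It does not settle the question of \cite{daniely} for $O(1)$-bounded distributions, for classification losses, or for memorization. We also do not know whether the logarithm in Theorem~\ref{thm:general} can be removed.

\section{Proofs}

\subsection{The upper bound -- proof of Theorem \ref{thm:upper}}

We may assume $C_\sigma>0$. Fix $f\in\ch^M$. As in \cite{daniely}, we compare SGD with the function
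\[
f_W(\x)=\frac1q\sum_{i=1}^q\sigma'(\inner{\w_i,\x})\langle\check f(\w_i),\x\rangle,
\]
where the $\w_i$ are the initial weights.

\paragraph*{Approximation}
Let $\xi=f_W(\x)-f(\x)$, which has mean zero given $\x$. By $R$-boundedness,
\[
\E_{\w,\x}\,\sigma'(\inner{\w,\x})^2\langle\check f(\w),\x\rangle^2\le C_\sigma^2p.
\]
Hence $\E f(\x)^2\le C_\sigma^2p$ and $\E\xi^2\le C_\sigma^2p/q$. Let $\xi'$ be an independent copy of $\xi$ given $(\x,y)$. Jensen's inequality and the symmetry of $\xi-\xi'$ give
\begin{align*}
\E\cl_\cd(f_W)-\cl_\cd(f)&\le\tfrac12\,\E\,\Delta(yf(\x),\xi-\xi')\\
&\le\frac{\Lambda(p,q)}{2}\left(1+\frac{\E f(\x)^2+2q\,\E\xi^2}{p}\right)\le\frac{1+3C_\sigma^2}{2}\,\Lambda(p,q).
\end{align*}

\paragraph*{Optimization}
This part is the reduction to linear SGD from \cite{daniely}, which we include for completeness. Use the learning rate $\eta/B^2$. Let $W^t,\bu^t$ be the weights at step $t$, let $h_t$ be the function they compute, and let $s_i=u_i^1/B\in\{\pm1\}$. Put
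\[
V^t=B(W^t-W^1),\qquad G_t(\x)=\nabla_Wh_t(\x)/B .
\]
Then $V^{t+1}-V^t$ is $-\eta$ times the batch average of $g\,G_t(\x)$, where $g\in[-1,1]$ is a subgradient of $\ell(\cdot,y)$ at $h_t(\x)$. The matrix $V^*$ with rows $s_i\check f(\w_i)/(2q)$ satisfies $\inner{V^*,G_1(\x)}=f_W(\x)$ and $\E\|V^*\|^2\le M^2/(2q)$. Also, $\|G_1(\x)\|^2\le2qC_\sigma^2$.

For the rest of this proof, $O(\cdot)$ may depend on $q,T,\eta,\sigma$, but not on $B\ge1$, on $\cd$, or on the batch size. We have $\|G_t(\x)\|\le C_\sigma\|\bu^t\|/B$ and $\|\nabla_\bu h_t(\x)\|=O(1+\|W^t\|)$. By induction, $\|V^t\|$ and $B^2\|\bu^t-\bu^1\|$ are at most $\Xi=O(1+\|W^1\|)$ for all $t\le T$. Since $h_1=0$,
\[
h_t(\x)=\inner{\bu^t-\bu^1,\sigma(W^t\x)}+\inner{\bu^1,\sigma(W^1\x+V^t\x/B)-\sigma(W^1\x)}.
\]
Therefore the error
\[
e_t(\x)=\left|h_t(\x)-\inner{V^t,G_1(\x)}\right|+\|G_t(\x)-G_1(\x)\|
\]
is always $O(\Xi^2)$. By Taylor's theorem it is $O(\Xi^2/B)$, unless some coordinate of $W^1\x$ is within $\Xi/B$ of one of the finitely many exceptional points of $\sigma$. This bound depends only on $W^1$ and $\x$, and its law is the same for all unit vectors $\x$. By dominated convergence, $\E e_t(\x)^2\to0$ as $B\to\infty$, uniformly in $\cd$ and the batch size.

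By convexity,
\[
\ell(h_t(\x),y)-\ell(f_W(\x),y)\le\inner{g\,G_t(\x),V^t-V^*}+e_t(\x)\left(1+\|V^t-V^*\|\right).
\]
Average over the batch, sum over $t$, and telescope $\|V^t-V^*\|^2$ in the usual way. This gives
\[
\E\cl_\cd(h)\le\E\cl_\cd(f_W)+\frac{M^2}{4q\eta T}+\eta qC_\sigma^2+o(1)\qquad(B\to\infty).
\]
Taking $\eta=M/(2qC_\sigma\sqrt T)$ and $B$ large proves the theorem.\qed

\subsection{Where the loss bends}

We turn to the lower bound. The first step converts the supremum in \eqref{eq:Lambda} into a label distribution whose expected loss has a corner of slope $\theta$ when viewed at scale $\tau$.

\begin{lemma}\label{lem:scale}
There are constants $K_0,K_1$ with the following property. For $p>0$ and $Q\ge K_1(1+p)$, there are $P\in[p,2(p+a^2)]$, $\lambda\in[0,1]$, $\theta\in(0,1]$ and $t_0\in\reals$ such that, with $\tau=\sqrt{P/Q}$,
\begin{enumerate}
\item $7\tau\le\alpha$, $-\tau\le t_0\le a+\tau$, and $t_0^2\le4P$;
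\item $\theta\tau\ge c\,\Lambda(p,Q)\,P/p$;
\item $\phi_\lambda(t)-\phi_\lambda(t_0)\ge\theta\,(t_0-2\tau-t)_+$ for all $t$;
\item $\phi_\lambda(t_0-3\tau\zeta)-\phi_\lambda(t_0)\le K_0\,\theta\tau\,(|\zeta|+\zeta^2)$ for all $\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v_0=\sqrt{(p+a^2)/Q}$, and take $K_1\ge 1$ so large that $10v_0\le\alpha$. Define
\[
\Lambda_0=\max_{0\le t\le a,\ 0\le v\le v_0}\ \frac{p\,\Delta(t,v)}{p+t^2+Qv^2}.
\]
We first show that $\Lambda(p,Q)\le K\Lambda_0$. Let $\mu$ be the second derivative of $\phi$, as a measure. For $v\ge0$,
\begin{equation}\label{eq:tent}
\Delta(t,v)=\int(v-|t'-t|)_+\,d\mu(t').
\end{equation}
Integrating over $t$ gives $\int_0^a\Delta(t,v_0)\,dt\ge v_0^2\,\mu([0,a])/2$. Since $\mu([0,a])>0$, and $p+t^2\le Qv_0^2$ on $[0,a]$, we get $\Lambda_0\ge cp/Q$.

Let $\bar t$ be the point of $[0,a]$ closest to $t$. Outside $[0,a]$ the density of $\mu$ is at most $\beta$. So for $0\le v\le v_0$ and all $t$,
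\[
\Delta(t,v)\le\Delta(\bar t,v)+\beta v^2\le K\Lambda_0\,\frac{p+\bar t^{\,2}+Qv^2}{p}.
\]
As $|\bar t|\le|t|$, this handles $v\le v_0$. It also shows that $\Delta(t,v_0)\le K\Lambda_0Qv_0^2/p$ for all $t$. For $v>v_0$, let $n=\lceil v/v_0\rceil$. By \eqref{eq:tent},
\[
\Delta(t,v)\le\Delta(t,nv_0)=\sum_{|i|<n}(n-|i|)\,\Delta(t+iv_0,v_0)\le K\Lambda_0\,\frac{Qv^2}{p}.
\]
Hence $\Lambda(p,Q)\le K\Lambda_0$.

Let $(t_*,v_*)$ attain $\Lambda_0$ and put $P=p+t_*^2+Qv_*^2$. Then $v_*\le\tau\le\sqrt2v_0$ and $\Delta(t_*,\tau)\ge\Lambda_0P/p$. Let
\[
\delta_+=\phi(t_*-\tau)-\phi(t_*+\tau),\qquad\delta_-=\phi(-t_*-\tau)-\phi(-t_*+\tau).
\]
Since $t_*\ge0$, we have $\delta_-\ge\delta_+\ge0$ and $\delta_->0$. Take $\lambda=\delta_-/(\delta_++\delta_-)\ge1/2$, so that $\phi_\lambda(t_*-\tau)=\phi_\lambda(t_*+\tau)$. Define $\theta$ by
\[
\theta\tau=\phi_\lambda(t_*-\tau)-\phi_\lambda(t_*)=\tfrac12\big(\lambda\Delta(t_*,\tau)+(1-\lambda)\Delta(-t_*,\tau)\big)\ge\tfrac14\Delta(t_*,\tau).
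\]
This gives item 2, and $\theta\le1$ because $\phi_\lambda$ is $1$-Lipschitz. By convexity, $\phi_\lambda$ has a global minimizer $t_0\in[t_*-\tau,t_*+\tau]$. Item 1 follows, since $t_*,\tau\le\sqrt P$. For $t\le t_0-2\tau\le t_*-\tau$, convexity gives $\phi_\lambda(t)\ge\phi_\lambda(t_*)+\theta(t_*-t)$, which implies item 3.

Finally, let $|\zeta|\ge1$. Since $t_0$ is a minimizer, the left side of item 4 is at most
\[
\lambda\Delta(t_0,3\tau\zeta)+(1-\lambda)\Delta(-t_0,3\tau\zeta)\le\Lambda(p,Q)\,\frac{p+4P+9P\zeta^2}{p}\le K_0\,\theta\tau\zeta^2 .
\]
The case $|\zeta|<1$ follows from the case $|\zeta|=1$ by convexity.
\end{proof}

\subsection{A random polynomial}

For $\kappa\in(0,1/100]$ define the functions
\[
\omega_0=\kappa^6+1_{[0,\kappa^3]},\qquad\omega_1=\kappa^5\,1_{[1,2]},\qquad\psi=\omega_1-\omega_0,
\]
\[
\Gamma(t)=\alpha\,\omega_1(t)-K_0\,\omega_0(t)\,(|t|+t^2).
\]
Note that $-2\le\psi\le1$ and $\Gamma\le1$. The functions $\omega_0$ and $\omega_1$ will weight the two kinds of examples. The function $\Gamma$ will measure the advantage of the target, and $\psi$ what a competitor gains by lowering its prediction.

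\begin{lemma}\label{lem:weights}
For a small enough constant $\kappa$, the following hold.
\begin{enumerate}
\item If $G$ is a standard Gaussian, then $\E\Gamma(G)>0$.
\item If $G$ is a Gaussian with any mean and with variance at least $3/4$, then $\E\psi(G)\le-\kappa^6/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a standard Gaussian, $\Pr(G\in[1,2])\ge1/8$ and $\E\,\omega_0(G)(|G|+G^2)\le3\kappa^6$. So $\E\Gamma(G)\ge\alpha\kappa^5/8-3K_0\kappa^6$, which is positive for small $\kappa$.

For item 2, let $f_G$ be the density of $G$ and $v$ its variance. For $t\in[0,\kappa^3]$ and $t'\in[1,2]$,
\[
f_G(t')^2=e^{(t'-t)^2/v}f_G(t)f_G(2t'-t)\le\frac{e^{16/3}}{\sqrt{3\pi/2}}\,f_G(t)\le100f_G(t).
\]
Put $\pi_1=\Pr(G\in[1,2])$. It follows that $f_G\ge\pi_1^2/100$ on $[0,\kappa^3]$. By the inequality of arithmetic and geometric means,
\[
\E\omega_0(G)\ge\kappa^6+\frac{\kappa^3\pi_1^2}{100}\ge\frac{\kappa^{9/2}\pi_1}{5}\ge2\,\E\omega_1(G).
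\]
Hence $\E\psi(G)\le-\frac12\E\omega_0(G)\le-\kappa^6/2$.
\end{proof}

Fix such a $\kappa$. For integers $2\le r<s$, let $N=\binom sr$ and define $\Phi:\{\pm1\}^s\to\sphere^{N-1}$ by
\[
\Phi(\z)=\frac1{\sqrt N}\Big(\prod_{i\in S}z_i\Big)_{S\subseteq[s],\ |S|=r}.
\]
Unless stated otherwise, $\z$ is uniform in $\{\pm1\}^s$. Then $\E\,\Phi(\z)\Phi(\z)^\top=I/N$.

The next lemma says that $\Phi(\z)$ is rarely close to a given subspace. See \cite{vershynin} for related estimates on random tensors. We use the following inequality from \cite{blm}. Let $\z^{(i)}$ be $\z$ with its $i$th coordinate flipped. If $\sum_i(F(\z)-F(\z^{(i)}))_+^2\le v$ for all $\z$, then $\Pr(F>\E F+t)\le e^{-t^2/(4v)}$ for all $t>0$.

\begin{lemma}\label{lem:distance}
Let $\Pi$ be the orthogonal projection onto a subspace of $\reals^N$ of dimension at most $N/16$. Then $\Pr\left(\|\Pi\Phi(\z)\|>1/2\right)\le e^{-s/(256r^2)}$.
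\end{lemma}
\begin{proof}
Let $F(\z)=\|\Pi\Phi(\z)\|$. Then $\E F^2\le1/16$, so $\E F\le1/4$. Given $\z$, pick $\bv$ in the unit ball of the subspace with $F(\z)=\inner{\bv,\Phi(\z)}$. The vector $\Phi(\z)-\Phi(\z^{(i)})$ is supported on the sets that contain $i$, and its squared norm is $4r/s$. Hence
\[
\sum_i\big(F(\z)-F(\z^{(i)})\big)_+^2\le\sum_i\inner{\bv,\Phi(\z)-\Phi(\z^{(i)})}^2\le\frac{4r}s\sum_i\sum_{S\ni i}v_S^2\le\frac{4r^2}{s}.
\]
Apply the inequality with $t=1/4$.
\end{proof}

We can now prove the main lemma. The permitted size of the family $\ca$ does not depend on the accuracy $\delta$, and this is what gives the sharp dependence on $\epsilon$.

\begin{lemma}\label{lem:main}
There is a constant $c_0\in(0,1)$ with the following property. Let $\delta\in(0,1)$ and $s\ge c_0^{-1}r^2\log(2/\delta)$. Let $\ca$ be a family of at most $e^{c_0N}$ functions from $\{\pm1\}^s$ to $[0,1]$. Then there is $\bg\in\reals^N$ with $\|\bg\|^2\le N/c_0$ such that $Z(\z)=\inner{\bg,\Phi(\z)}$ satisfies
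\[
\E_\z\,\Gamma(Z(\z))\ge c_0\qquad\text{and}\qquad\E_\z\,A(\z)\psi(Z(\z))\le\delta\quad\text{for all }A\in\ca .
\]
\end{lemma}
\begin{proof}
Draw $\bg\sim N(0,I_N)$ and let $\gamma=\kappa^6/2$. Fix $A\in\ca$. If $\E A\le\delta$, the inequality for $A$ holds because $\psi\le1$. Otherwise, let $\nu$ be the probability measure with density $A/\E A\le1/\delta$ with respect to the uniform measure. It is enough to have $\E_\nu\psi(Z)\le0$.

Let $m=\lceil N/16\rceil$. Draw $\z_1,\dots,\z_m$ from $\nu$, independently of each other and of $\bg$. Condition on $\z_j$ and $Z(\z_j)$ for all $j<i$, and let $\Pi$ project onto the span of these $\Phi(\z_j)$. Given also $\z_i$, the variable $Z(\z_i)$ is Gaussian with variance $1-\|\Pi\Phi(\z_i)\|^2$. By Lemma~\ref{lem:distance}, this variance is below $3/4$ with probability at most
\[
\delta^{-1}e^{-s/(256r^2)}\le\gamma/4,
\]
provided that $c_0$ is small. By Lemma~\ref{lem:weights}, the conditional mean of $\psi(Z(\z_i))$ is therefore at most $-\gamma(1-\gamma/4)+\gamma/4\le-\gamma/2$. Since $\psi$ takes values in an interval of length $3$, Hoeffding's lemma bounds the conditional mean of $\exp\big(\frac{2\gamma}9\psi(Z(\z_i))\big)$ by $e^{-\gamma^2/18}$. By Jensen's inequality,
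\[
\E_\bg\exp\Big(\frac{2\gamma m}9\,\E_\nu\psi(Z)\Big)\le\E_{\bg,\z_1,\dots,\z_m}\exp\Big(\frac{2\gamma}9\sum_{i=1}^m\psi(Z(\z_i))\Big)\le e^{-\gamma^2m/18}.
\]
Hence $\Pr_\bg(\E_\nu\psi(Z)>0)\le e^{-\gamma^2N/288}$.

The variable $\E_\z\Gamma(Z(\z))$ is at most $1$, and by Lemma~\ref{lem:weights} its mean is a constant $c_1>0$. So it is at least $c_1/2$ with probability at least $c_1/2$. By Markov's inequality, $\|\bg\|^2>8N/c_1$ with probability at most $c_1/8$. Some $A\in\ca$ fails with probability at most $e^{(c_0-\gamma^2/288)N}$. Since $N\ge s\ge1/c_0$, this is at most $c_1/8$ for small $c_0$. Thus all the requirements hold together with positive probability.
\end{proof}

\subsection{Networks restricted to a cube}

Let $J$ be a positive integer with $2Js\le d$. Call the first $Js$ coordinates of $\reals^d$ \emph{anchors}, and split the next $Js$ coordinates into $J$ \emph{blocks} of size $s$. For an anchor $i$, a block $j$ and $\z\in\{\pm1\}^s$, let
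\[
\x(i,j,\z)=\frac{\be_i}{\sqrt r}+\sqrt{\frac{1-1/r}{s}}\;\z^{[j]}\ \in\ \sphere^{d-1},
\]
where $\z^{[j]}$ is $\z$ placed in block $j$. The anchors will let the target contain a constant at a low cost in norm. The blocks spread the distribution over many directions.

We call $\cf$ a \emph{class of width $q$} if it is one of the following:
\begin{enumerate}
\item[(a)] $\cn_q$, with the ReLU activation;
\item[(b)] the networks in $\cn_q$ with parameters at most $d^k$ in absolute value, with a decent activation;
\item[(c)] a class of pseudo-dimension at most $q$.
\end{enumerate}

\begin{lemma}\label{lem:cover}
Let $\cf$ be a class of width $q$, and let $t_1\in\reals$, $H\ge1$ and $\delta\in(0,1)$. The functions
\begin{equation}\label{eq:A}
A(\z)=\min\left\{1,\ \frac{\big(t_1-h(\x(i,j,\z))\big)_+}{H}\right\},\qquad h\in\cf,\ i\in[Js],\ j\in[J],
\end{equation}
have a $\delta$-cover in $L^1$ that consists of at most $\exp(Kqs\log(qd/\delta))$ functions with values in $[0,1]$.
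\end{lemma}
\begin{proof}
In cases (a) and (b), the map $\z\mapsto h(\x(i,j,\z))$ is a network with $2q$ neurons and only $s$ inputs. In case (b), its $2q(s+2)$ parameters are bounded by $2d^k$. Rounding them to multiples of $\delta/\mathrm{poly}(q,d)$ gives the cover.

For (a) and (c) we use Dudley's sampling argument~\cite{dudley}. Given $m$ pairs $(\z_l,\xi_l)\in\{\pm1\}^s\times[0,1)$, the \emph{pattern} of $A$ records for which $l$ we have $A(\z_l)>\xi_l$, that is, $h(\x(i,j,\z_l))<t_1-H\xi_l$. There are at most $d^2(m+1)^{Kqs}$ patterns. In case (c) this follows from Sauer's lemma, applied for each $(i,j)$. In case (a), there are at most $(m+1)^{2q(s+1)}$ possibilities for which neurons are active on which points. For each possibility, the conditions are affine inequalities in the $2q(s+1)$ products of an output weight with an inner weight or bias. They give at most $(m+1)^{2q(s+1)+1}$ patterns.

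Take a maximal $\delta$-separated set of functions \eqref{eq:A}, and let $n$ be its size. This set is a $\delta$-cover, and we may assume $n\ge2$. Draw $m=\lceil2\delta^{-1}\log n\rceil$ uniform pairs. Two given members have the same pattern with probability at most $e^{-\delta m}\le n^{-2}$. So for some choice of the pairs all $n$ patterns differ, and
\[
\log n\le2\log d+Kqs\log(2+2\delta^{-1}\log n).
\]
As $s\le d$, this implies $\log n\le Kqs\log(qd/\delta)$.
\end{proof}

\subsection{The hard distribution -- proof of Theorems \ref{thm:relu} and \ref{thm:general}}

Both theorems follow from the next lemma, with different choices of $r$ and $s$.

\begin{lemma}\label{lem:hard}
There is a constant $K_2$ with the following property. Let $\cf$ be a class of width $q\ge p$, and let $r\ge2$ satisfy $b_r>0$. Put $L=\log(qd)$, $N=\binom sr$ and $Q=N/(sb_r)$. Assume that
\begin{equation}\label{eq:conditions}
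s\ge K_2r^2L,\qquad N\ge K_2qsL,\qquad\min(M^2,D)\ge K_2sr^{r_0},\qquad Q\le(qd)^2 .
\end{equation}
Then there is a finitely supported $R$-bounded $\cd$ with $\cl_\cd(\cf)\ge\cl_\cd(\ch^M)+c\,r^{-r_0}\Lambda(p,Q)$.
\end{lemma}
\begin{proof}
We take $K_2$ large in terms of all the other constants. The second condition gives $Q\ge K_1(1+p)$. Let $P,\tau,\lambda,\theta,t_0$ be as in Lemma~\ref{lem:scale}, and put
\[
t_1=t_0-2\tau,\qquad H=\max(1,\phi(-a)),\qquad\delta=\frac{c_0\tau}{6H},\qquad J=\left\lfloor\frac{M^2}{K_3\,s\,r^{r_0}P}\right\rfloor,
\]
where $K_3=8/b_{r_0}+144/c_0$. Since $p\le P\le2(p+a^2)$, we have $c\min(M^2,D)\le M^2/P\le D$. Hence $J\ge1$ and $2Js\le D\le d$.

Since $M\ge1$, we have $\tau^2\ge p/Q\ge(qd)^{-3}$, and so $\log(2/\delta)\le KL$. Let $\ca$ be the cover from Lemma~\ref{lem:cover}. Then $\log|\ca|\le KqsL\le c_0N$. So Lemma~\ref{lem:main} applies, and gives $\bg$ and $Z$. As $|\psi|\le2$, every function $A$ of the form \eqref{eq:A} satisfies
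\begin{equation}\label{eq:allA}
\E_\z\,A(\z)\psi(Z(\z))\le3\delta .
\end{equation}

\paragraph*{The target}
Write $x_{j,l}$ for the $l$th coordinate of block $j$, and let
\[
f^*(\x)=t_0\,r^{r_0/2}\sum_{i=1}^{Js}x_i^{r_0}-\frac{3\tau}{\sqrt N}\left(\frac{s}{1-1/r}\right)^{r/2}\sum_{j=1}^J\sum_{|S|=r}g_S\prod_{l\in S}x_{j,l}.
\]
Then $f^*(\x(i,j,\z))=t_0-3\tau Z(\z)$. We have $(1-1/r)^{-r}\le4$, and $s^r\le2\,r!\,N$ because $s\ge r^2$. Also $\tau^2N/b_r=Ps$. So by \eqref{eq:norms},
\[
\|f^*\|_\ch^2\le\frac{2t_0^2\,r^{r_0}Js}{b_{r_0}}+\frac{144\,\tau^2J\|\bg\|^2}{b_r}\le K_3\,Js\,r^{r_0}P\le M^2 .
\]

\paragraph*{The distribution}
With probability $Js/D$, the instance is $\x(i,j,\z)$, with $i,j,\z$ uniform and independent. Its label is drawn as follows.
\begin{itemize}
\item With probability $\omega_0(Z(\z))/3$, it is drawn from the distribution that gives $+1$ probability $\lambda$.
\item With probability $\theta\,\omega_1(Z(\z))/3$, it is $-1$.
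\item Otherwise, it is drawn from a distribution that is neutral for $f^*(\x)$.
\end{itemize}
This part contributes to $\E\,\x\x^\top$ a diagonal matrix with trace $Js/D$ and entries at most $1/D$. Since $d/D\ge1$, we can spread the remaining probability over $\be_1,\dots,\be_d$ so that all the entries stay at most $1/D=R^2/d$. We give these instances labels that are neutral for $f^*(\x)$. The resulting distribution $\cd$ is $R$-bounded.

\paragraph*{The excess loss}
Let $h\in\cf$. On the examples with neutral labels, the expected loss of $h$ is at least that of $f^*$. For the other examples, fix $i$ and $j$, let $A$ be as in \eqref{eq:A}, and omit the arguments of $h$, $f^*$, $A$ and $Z$. Items 3 and 4 of Lemma~\ref{lem:scale} give
\begin{equation}\label{eq:first}
\phi_\lambda(h)-\phi_\lambda(f^*)\ge\theta HA-K_0\theta\tau(|Z|+Z^2).
\end{equation}
The function $t\mapsto\phi(-t)$ is non-negative, non-decreasing and $1$-Lipschitz. Its value at $t_1\le a$ is at most $H$. Therefore $\phi(-h)\ge\phi(-t_1)-HA$. If $Z\in[1,2]$, then $-\alpha\le-7\tau\le f^*\le t_1-\tau$, and so $\phi(-t_1)-\phi(-f^*)\ge\alpha\tau$. Thus, whenever $\omega_1(Z)\ne0$,
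\begin{equation}\label{eq:second}
\phi(-h)-\phi(-f^*)\ge\alpha\tau-HA .
\end{equation}
Multiply \eqref{eq:first} by $\omega_0(Z)/3$ and \eqref{eq:second} by $\theta\omega_1(Z)/3$, add, and average over $\z$. By \eqref{eq:allA}, the excess loss of $h$ over $f^*$, given $i$ and $j$, is at least
\[
\frac\theta3\,\E_\z\big[\tau\Gamma(Z)-HA\psi(Z)\big]\ge\frac\theta3\,(c_0\tau-3H\delta)=\frac{c_0\theta\tau}6 .
\]
Finally, $Js/D\ge p/(2K_3r^{r_0}P)$. By item 2 of Lemma~\ref{lem:scale},
\[
\cl_\cd(h)-\cl_\cd(f^*)\ge\frac{Js}{D}\cdot\frac{c_0\theta\tau}{6}\ge c\,r^{-r_0}\Lambda(p,Q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Here $L=\Theta(\log d)$. Let $r$ be the least integer with $r\ge2k^2+2$ and $b_r>0$. It is a constant. Let $s$ be the least integer with $s\ge2r$ and $\binom sr\ge K_2qsL$. For large $d$ we have $s>2r$, and $\binom sr\le2\binom{s-1}r$. So minimality gives
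\[
N=\Theta(qsL),\qquad Q=\Theta(q\log d),\qquad s=\Theta\big((qL)^{1/(r-1)}\big).
\]
Since $d^{1/k}\le q\le d^k$, we get $s\ge c\,d^{1/(kr)}$ and $s=o(d^{1/k})$. Hence \eqref{eq:conditions} holds for large $d$. Apply Lemma~\ref{lem:hard} and \eqref{eq:scaling}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Since $d\ge K$, we may assume that $L$ is large. If $D<L^6$, decrease $R$ until $D=L^6$. This is possible because $d\ge L^6$. It only strengthens the boundedness requirement, and it decreases $p$ by a factor of at most $L^6$.

Let $s=\lceil L^4\rceil$, and let $r$ be the least positive even integer with $\binom sr\ge qsL^2$. An even $r'\in[L,L+2]$ satisfies $\binom s{r'}\ge(s/r')^{r'}\ge L^{2L}\ge qsL^2$, so $r\le2L$. By minimality, $N\le s^2\binom s{r-2}\le qs^3L^2$. Since $b_r\ge cr^{-3/2}$, we get $Q\le KqL^{11.5}$. As $r_0=1$, all the conditions in \eqref{eq:conditions} hold for large $L$.

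By Lemma~\ref{lem:hard} and \eqref{eq:scaling}, the excess loss is at least $c\,\Lambda(p,q)/L^{1+11.5+6}$, where $p$ has its original value. This exceeds $\Lambda(p,q)/L^{19}$.
\end{proof}

\subsection{Xavier initialization -- proof of Theorem \ref{thm:xavier}}

A narrow network cannot compete with $\ch^M$. The next lemma shows that a wide network needs many examples to cancel its initial function. Its proof compares SGD with a run that receives pure noise, as in \cite{abbe}.

\begin{lemma}\label{lem:unlearn}
Let $\epsilon\le c$. Suppose that Xavier SGD with $n$ ReLU neurons uses $m\le\min(\sqrt d/10,\ cn/\epsilon^2)$ examples. Then, for the absolute loss, some finitely supported $\cd$ has $\E\cl_\cd(h)>\cl_\cd(0)+\epsilon$.
\end{lemma}
\begin{proof}
Let $\delta=K_4\epsilon<1$ for a large constant $K_4$. Let $\x$ be uniform in $\{\be_1,\dots,\be_d\}$. Independently, let $y$ be $0$ with probability $\delta$, and otherwise uniform in $\{\pm Y\}$, with $Y$ chosen below. Since $|t-Y|+|t+Y|\ge2Y$,
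\begin{equation}\label{eq:abs}
\cl_\cd(h)-\cl_\cd(0)\ge\delta\,\E_\x|h(\x)| .
\end{equation}

The $m$ training instances and an independent test instance are distinct with probability at least $1-m^2/d\ge0.99$. Condition on this event. An example at $\be_j$ changes only column $j$ of the hidden matrix. So the vectors of pre-activations $\bg_1,\dots,\bg_m$ seen in training, and $\bg$ at the test instance, are independent standard Gaussians in $\reals^n$. This holds for any step sizes in the hidden layer.

Consider an idealized run, in which the derivative of the loss at a label $\pm Y$ is always $\mp1$. This run does not depend on $Y$. We choose $Y$ so large that, with probability $0.99$, all its predictions during training lie in $(-Y,Y)$. In that case the real run agrees with it.

In the idealized run, example $l$ contributes the gradient $\xi_l\,\sigma(\bg_l)$ to the output layer. Here $\xi_l\in\{\pm1\}$ agrees with the sign $s_l$ of the current prediction with probability $(1+\delta)/2$. Almost surely a prediction is zero only if $\sigma(\bg_l)=0$, and then we may set $s_l=1$. The returned output weights have the form $\hat\bu=\bu^1+F$, where $F$ is a function of $(\bg_l,\xi_l)_{l\le m}$ and of the index of the returned iterate.

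Let $\mathbb P$ be the law of this run. Let $\mathbb Q$ be the law obtained when the $\xi_l$ are independent uniform signs. Then $d\mathbb P/d\mathbb Q=\prod_l(1+\delta s_l\xi_l)$, and its second moment under $\mathbb Q$ is $(1+\delta^2)^m$. Under $\mathbb Q$, the vector $F$ is independent of $\bu^1\sim N(0,I/n)$. Among balls of a given radius, the centered one has the largest Gaussian measure. So by the Chernoff bound,
\[
\mathbb Q(\|\hat\bu\|\le1/4)\le\Pr(\chi^2_n\le n/16)\le\big(e^{15/16}/16\big)^{n/2}\le e^{-0.9n}.
\]
We choose $c$ so that $\delta^2m\le n/10$. The Cauchy--Schwarz inequality then gives $\mathbb P(\|\hat\bu\|\le1/4)\le e^{-0.4n}<0.68$. So with probability at least $0.3$, the real run returns $\hat\bu$ with $\|\hat\bu\|>1/4$.

Let $\bg'$ be an independent copy of $\bg$. For any fixed $\bu$,
\[
\E|\inner{\bu,\sigma(\bg)}|\ge\tfrac12\,\E|\inner{\bu,\sigma(\bg)-\sigma(\bg')}|\ge\frac{\E|\sigma(g_1)-\sigma(g_1')|}{2\sqrt2}\,\|\bu\| .
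\]
The last step uses the symmetry of the coordinates of $\sigma(\bg)-\sigma(\bg')$, Jensen's inequality for their absolute values, and Khintchine's inequality. Hence $\E|h(\x)|$ is at least a positive absolute constant, which does not depend on $K_4$. The lemma follows from \eqref{eq:abs} by taking $K_4$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:xavier}]
Let $n$ be the width. Since $0\in\ch^M$, Lemma~\ref{lem:unlearn} shows that the number of examples is at least $\min(M^2/\epsilon^4,\ cn/\epsilon^2)$. It remains to show that $n=\tilde\Omega(M^2/\epsilon^2)$, and for this we may assume $n\le d$.

Let $q=\max(n,\lceil\log^7d\rceil)$. Apply Theorem~\ref{thm:relu} with the hinge loss, $R=\sqrt d$ and radius $\sqrt q$, so that $p=q$. Taking $t=v=1$ in \eqref{eq:Lambda} gives $\Lambda(q,q)\ge1/3$. We obtain a distribution on which the hinge loss of $\cn_q$ exceeds that of $\ch^{\sqrt q}$ by $c/\log^{19}d$.

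Replace each label $y$ by $\sqrt q\,y$ with probability $1/2$. For $y\in\{\pm1\}$,
\[
\tfrac12\big(|t-y|+|t-\sqrt q\,y|\big)\ge(1-yt)_++\tfrac12(\sqrt q-1),
\]
with equality when $|t|\le\sqrt q$. Functions in $\ch^{\sqrt q}$ are bounded by $\sqrt q$, so the gap persists for the absolute loss. Now multiply all labels by $M/\sqrt q$. Since $\cn_q$ is closed under scaling, the gap between $\cn_q$ and $\ch^M$ is at least $cM/(\sqrt q\log^{19}d)$. By assumption it is at most $\epsilon$. Hence $q$, and therefore also $n$, is $\tilde\Omega(M^2/\epsilon^2)$.
\end{proof}

\subsection{Examples of losses -- proof of Corollary \ref{cor:table}}

We compute $\Lambda(p,q)$ for $q\ge\max(1,p)$.
\begin{enumerate}
\item For the hinge loss, $\Delta(t,v)=(|v|-|t-1|)_+$. If this is positive, then $|t|+|v|\ge1$, so $t^2+qv^2\ge1/2$ and
\[
p+t^2+qv^2\ge\tfrac12\big(p+\tfrac12+qv^2\big)\ge|v|\sqrt{q(p+1/2)}.
\]
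For a lower bound, take $t=1$ and $v=\sqrt{(p+1)/q}$. Together,
\[
\frac{p}{2\sqrt{q(p+1)}}\le\Lambda(p,q)\le\frac{p}{\sqrt{q(p+1/2)}}.
\]
So $\Lambda(p,q)=\Theta\big(\sqrt{\min(p,p^2)/q}\big)$.
\item For the logistic loss, $\Delta(t,v)\le v^2/4$, and $\Delta(0,v)\ge cv^2$ when $|v|\le1$. Taking $t=0$ and $v=\sqrt{p/q}$ for the lower bound, we get $\Lambda(p,q)=\Theta(p/q)$.
\item For the power hinge, $\phi'$ is H\"older continuous of order $\rho-1$, so $\Delta(t,v)\le K|v|^\rho$. Also $\Delta(1,v)=v^\rho/\rho$ for $v\in[0,1]$. Taking $t=1$ and $v=\sqrt{p/q}$ for the lower bound, we get $\Lambda(p,q)=\Theta\big((p/q)^{\rho/2}\big)$ when $p\ge1$.
\end{enumerate}
The upper bounds on $q^*$ now follow from Theorem~\ref{thm:upper}. For the lower bounds, apply Theorem~\ref{thm:relu} with $q$ equal to the value in the table divided by a suitable power of $\log(Md/\epsilon)$, and rounded down. The assumptions of the corollary ensure that $q\ge\max(1,p)$ and $\min(M^2,d)\ge L^6$. The excess loss is then larger than $\epsilon$ for this $q$, and hence for all smaller $q$.\qed

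\end{document}
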